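# A Short Proof of the Error Bound for Adversarial Winning Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

An *Adversarial Winning Ticket* (AWT) is a sparse sub-network, chosen at initialization, that is meant to follow a dense network through adversarial training. The main theorem of Shi et al. (2022) bounds the mean squared distance between the two outputs by $4(\alpha+4C_q\varepsilon)^2$ up to time $T$, for learning rate $O(T^{-1})$. Its original proof combines Taylor expansions along the attack, a stability theorem for the *Neural Tangent Kernel* (NTK), and an induction on the coupled dynamics. We prove the same bound from the mean value inequality, the triangle inequality and a bound on the length of a gradient step. The proof covers every width, mask and $\ell_p$ attack, in discrete and continuous time. A toy example shows that our explicit constant in $O(T^{-1})$ cannot be enlarged by more than an absolute factor. When the right side of the bound is zero, both our proof and the original one prescribe learning rate zero, and the example shows that this is unavoidable.

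## 1 Introduction

Deep neural networks can be misled by small perturbations of their inputs (Szegedy et al., 2014). The standard defense is *adversarial training* (Madry et al., 2018), which attacks the training data before every parameter update. Since this is costly for large models, it is natural to ask whether a small sub-network could be trained instead, as the *Lottery Ticket Hypothesis* (LTH) of Frankle and Carbin (2019) suggests.

Shi et al. (2022) select such a sub-network by matching its outputs and its *Mixed Tangent Kernel* (MTK) to those of the dense network at initialization. Their Theorem 2 states that the two outputs then stay close during training. The only earlier proof we know is theirs, and it has three stages. A lemma expands the network to second order along each step of the attack. The drift of both kernels is then estimated by appeal to the wide-network theorem of Lee et al. (2019). Finally, an induction carries these errors through the two systems of dynamics.

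We observe that the two dynamics need not be compared at all. The networks start within half of the permitted distance. At learning rate $O(T^{-1})$, each of them moves by at most a quarter of it.

Our contributions are the following:

- We prove the AWT error bound, with its original constants, without NTK theory, second order expansions or a large width.
- We give an explicit learning rate and show that it is optimal up to an absolute factor in the worst case.

Section 2 reviews earlier work. Section 3 sets up the dynamics and states the theorem. Section 4 gives the toy example, and Section 5 concludes. The complete proof is Appendix A. Appendix B contains extensions, on which the proof does not depend.

## 2 Related Works

### 2.1 Adversarial Robust Learning

Madry et al. (2018) treat robust learning as a min-max problem and approximate the inner maximum by *Projected Gradient Descent* (PGD). Gao et al. (2019) study the convergence of this procedure for over-parameterized networks, and Fu and Wang (2023) approximate adversarially trained wide networks by their linearizations. We use nothing about the attack except its strength.

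### 2.2 Sparse Learning

**Pruning Methods.** *Neural Tangent Transfer* (NTT), due to Liu and Zenke (2020), prunes at initialization by matching outputs and kernels. For linear models, they prove that an exact match gives identical outputs throughout training. Liu et al. (2021) find empirically that winning tickets are tied to small learning rates, under which the trained weights stay correlated with the initial ones. Our proof rests on a similar mechanism.

**Adversarial Pruning Methods.** Shi et al. (2022) carry NTT over to adversarial training. The MTK, the AWT objective and the bound proved here are all theirs.

### 2.3 Neural Tangent Kernel

Jacot et al. (2018) introduced the NTK, and Lee et al. (2019) proved that it changes by $O(n^{-1/2})$ during natural training of a dense network of width $n$. That result does not itself cover adversarial training or masks that depend on the weights. For pruned networks, Yang and Wang (2023) analyze the initial kernel under random masks, while Pham et al. (2026) take stability during training as an assumption. Jeong et al. (2026) compare fixed-kernel dynamics before and after a projection of the parameters.

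Our way of keeping a trajectory inside a ball is the classical a priori estimate from the Cauchy–Peano existence theorem. It is also familiar from analyses of lazy training (Chizat et al., 2019; Lee et al., 2019). What we add is that this estimate is enough for the AWT bound.

## 3 Error Bound for Sparse Sub-Networks

We first recall the training dynamics and the AWT objective, and then state the theorem.

### 3.1 Dynamics of Adversarial Training

Consider a training set $\mathcal D=\{(x_i,y_i)\}_{i=1}^N$ with inputs $X$ and labels $Y$, and a fully-connected network $f_\theta(x)\in\mathbb R^k$. The activation may be any locally Lipschitz function whose derivative, as used in back-propagation, is locally bounded. This includes ReLU and all $C^1$ activations. We write $f_\theta(X)$ for the stacked outputs, and $\|\cdot\|$ for the Euclidean or spectral norm.

Fix $1\le p\le\infty$ and put $S_\varepsilon(x)=\{z:\|z-x\|_p\le\varepsilon\}$. An *attack* is any rule that replaces each $x_i$ by a point $\tilde x_i\in S_\varepsilon(x_i)$. The gradient of the squared loss on the attacked data $\tilde X$ is

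$$
g(\theta,\tilde X)=\frac1N\sum_{i=1}^N\nabla_\theta f_\theta(\tilde x_i)^\top\big(f_\theta(\tilde x_i)-y_i\big). \tag{1}
$$

Given a binary mask $m$, the dense network starts at $\theta_0$ and the sparse network at $\theta_0^s=m\odot\theta_0$. Each is trained on its own adversarial examples:

$$
\theta_{t+1}-\theta_t=-\eta\, g(\theta_t,\tilde X_t),\qquad
\theta^s_{t+1}-\theta^s_t=-\eta\, m\odot g(\theta^s_t,\tilde X^s_t). \tag{2}
$$

In continuous time, the left sides are replaced by time derivatives. We abbreviate $f_t=f_{\theta_t}$ and $f^s_t=f_{\theta^s_t}$. The MTK is $\Theta_t=\nabla_\theta f_t(X)\nabla_\theta f_t(\tilde X_t)^\top$. The sparse kernel $\Theta^s_t$ is formed in the same way from the masked gradients of $f^s_t$ at $X$ and $\tilde X^s_t$.

### 3.2 Bounding the Error of an Adversarial Winning Ticket

For a weight $\gamma>0$, an AWT is a mask of prescribed density that minimizes

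$$
\mathcal L_{awt}=\frac1N\big\|f_0(\tilde X_0)-f^s_0(\tilde X^s_0)\big\|^2+\frac{\gamma^2}{N^2}\big\|\Theta_0-\Theta^s_0\big\|_F^2. \tag{3}
$$

To make the learning rate explicit, fix any $R>0$, for instance $R=1$, and consider the closed balls of radius $R$ about $\theta_0$ and $\theta_0^s$. Choose $c,G>0$ so that

$$
\|f_\theta(z)-y_i\|\le c,\qquad \|\nabla_\theta f_\theta(z)\|\le G,\qquad \|f_\theta(z)-f_{\theta'}(z)\|\le G\|\theta-\theta'\| \tag{4}
$$

for all $i$, all $z\in S_\varepsilon(x_i)$ and all $\theta,\theta'$ in the same ball. This is not an additional hypothesis. The sets involved are compact and the network is a finite composition of polynomial maps and activations, so such constants always exist. They do not depend on $T$ or $\eta$.

Let $q$ be the conjugate exponent of $p$. For vector outputs, $\|\partial_xf\|_q$ is understood, as in the original proof, to satisfy Hölder's inequality $\|\partial_xf\,r\|\le\|\partial_xf\|_q\|r\|_p$.

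**Theorem 1** (Shi et al., 2022, Theorem 2). *Let $m$ be an AWT with $\mathcal L_{awt}=\alpha^2$, where $\alpha\ge0$. Suppose that for all $t$ and $x$,*

$$
\|\partial_xf_t\|_q,\ \|\partial_xf^s_t\|_q\le C_{1,q},\qquad
\|\partial^2_{xx}f_t\|_{p,q},\ \|\partial^2_{xx}f^s_t\|_{p,q}\le C_{2,q},
$$

*and set $C_q=C_{1,q}+\varepsilon C_{2,q}$. For any stop time $T$, training with learning rate $\eta=O(T^{-1})$ gives*

$$
\mathop{\mathbb E}_{x\in\mathcal D}\|f_t(x)-f^s_t(x)\|^2\le4(\alpha+4C_q\varepsilon)^2\qquad\text{for all }t\le T. \tag{5}
$$

*Explicitly, with $\beta=\alpha+4C_q\varepsilon$, the bound holds in discrete and continuous time whenever*

$$
0\le\eta\le\frac\tau T,\qquad \tau=\frac1{Gc}\min\Big\{R,\ \frac{\beta}{2G}\Big\}. \tag{6}
$$

The original statement also requires hidden layers of equal and large width, which we do not need. Our proof uses the first derivative bound only at $t=0$. It uses neither the second derivative bound nor the optimality of $m$, so it also applies to masks found by approximate minimization of (3).

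The constant in $O(T^{-1})$ depends on the problem, as it does in the original proof. There the choice is

$$
\eta T=\min\Big\{\frac1{2+c/\gamma},\ \frac{2C_q\varepsilon}{c\,C_{1,q}C_{2,q}+4C_q}\Big\}, \tag{7}
$$

where $c$ again bounds the residuals. This is at most $\varepsilon/2$. Our constant has the same form, since

$$
\tau=\min\Big\{\frac R{Gc},\ \frac{2C_q\varepsilon+\alpha/2}{c\,G^2}\Big\}.
$$

Unlike (7), it stays positive for natural training with an imperfect mask, where $\varepsilon=0<\alpha$. The constant $G$ is absent from (7) because the original proof uses $C_{1,q}$ and $C_{2,q}$ to bound derivatives in $\theta$ as well as in $x$. The hypotheses do not justify that step, and the next section shows that (7) cannot be kept verbatim.

## 4 Toy Example

We now test the learning rate on a linear network with one hidden layer of arbitrary width $n$:

$$
f_\theta(z)=\lambda\,a^\top(z_1u+z_2v),\qquad \theta=(a,u,v)\in(\mathbb R^n)^3,\quad z\in\mathbb R^2.
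$$

Here $\lambda>0$ is a fixed scale. The only training point is $x=(1,1)$, with label $1$, and the attack returns $x$ unchanged. We start from $a_0=v_0=0$ and $u_0=e/\lambda$, where $e$ is a unit vector. The mask removes $v$.

**Proposition 1.** *This mask is an AWT with $\alpha=0$. At every width, the following hold for the updates (2).*

1. *If $\varepsilon=0$, then (5) fails at $t=2$ for every $\lambda>0$ and every $0<\eta<1$.*
2. *If $\varepsilon=1/48$, $T=2$, $0<\eta\le1/4$ and $\lambda=1/\eta$, there are admissible constants for which $\eta T=1176\,\tau$ and (5) fails.*

The computation is in Appendix C. By the first part, no positive learning rate can be guaranteed when $\beta=0$, where both (6) and (7) give zero. In particular, the remark of Shi et al. (2022) that $\alpha=\varepsilon=0$ forces identical outputs is false under their stated hypotheses.

By the second part, $\tau$ is optimal up to an absolute factor. For $\gamma=1$ and $\eta=1/192$, this example also satisfies (7) exactly and violates (5). Its initialization is deterministic, as the theorem allows. We claim no lower bound for Gaussian initialization.

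## 5 Conclusions

The AWT error bound follows from two facts: the networks start close together, and neither moves far. The proof also clarifies the scope of the theorem. It is a short-time statement that does not need the kernel term in (3), and it does not by itself show that either network is trained to robustness. The kernel term becomes useful for longer training when the gradients vary slowly, as Appendix B shows.

---

# Supplementary Materials

## A Proof of Theorem

Write $\|\cdot\|_N=\|\cdot\|/\sqrt N$ and $d_t=\|f_t(X)-f_t^s(X)\|_N$. Then (5) says that $d_t\le2\beta$.

*Proof of Theorem 1.* **The networks start close.** By the mean value inequality, moving an input from $x_i$ to any point of $S_\varepsilon(x_i)$ changes each of $f_0$ and $f_0^s$ by at most $C_{1,q}\varepsilon$. The first term of (3) is at most $\alpha^2$. Hence

$$
d_0\le\|f_0(\tilde X_0)-f^s_0(\tilde X^s_0)\|_N+2C_{1,q}\varepsilon\le\alpha+2C_{1,q}\varepsilon\le\beta. \tag{A.1}
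$$

**Neither network moves far.** Let $\rho=\min\{R,\beta/(2G)\}$. While either parameter vector is in its ball, (1), (4) and (6) bound its next step, or its speed in continuous time, by $\eta Gc\le\rho/T$. Masking can only shorten a step. Since $\rho\le R$, neither vector can leave its ball by time $T$, and so

$$
\|\theta_t-\theta_0\|\le\rho,\qquad\|\theta^s_t-\theta^s_0\|\le\rho\qquad(t\le T). \tag{A.2}
$$

By the Lipschitz bound in (4), each output has moved by at most $G\rho\le\beta/2$. Therefore

$$
d_t\le\|f_t(X)-f_0(X)\|_N+d_0+\|f^s_0(X)-f^s_t(X)\|_N\le\frac\beta2+\beta+\frac\beta2=2\beta.\qquad\blacksquare
$$

## B Discussion on Extensions

**Other loss functions.** The training loss enters only through the length of a step. The proof therefore applies to any $C^1$ loss $\ell$, including cross-entropy, if $c$ is taken to bound $\|\nabla_f\ell\|$. It applies to mini-batches for the same reason.

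**Dependence on width.** Consider the NTK parameterization $h^{l+1}=W^{l+1}x^l/\sqrt{n_l}+b^{l+1}$, $x^l=\phi(h^l)$, with input $x^0$, fixed depth, hidden width $n$ and Lipschitz $\phi$. Suppose that all weight matrices and biases have norm $O(\sqrt n)$ at $\theta_0$ and $\theta^s_0$. The same is then true on the balls of radius $R=1$.

Passing through the layers gives $\|x^l\|=O(\sqrt{n_l})$ and $\|\partial f/\partial h^l\|=O(1)$. The gradient in $(W^{l+1},b^{l+1})$ has norm at most $\|\partial f/\partial h^{l+1}\|(1+\|x^l\|/\sqrt{n_l})$, so $G=O(1)$. This is a standard estimate (cf. Lee et al., 2019). For $c$ we may take the largest initial residual on $X$ plus $C_{1,q}\varepsilon+G$. In this setting, (6) hides no factor of the width.

**Slowly varying gradients.** The original argument relies on both kernels being nearly constant. When such information is available, it removes the factor $\beta$ from the learning rate. The following statement uses the splitting of the dynamics from Shi et al. (2022).

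**Proposition 2.** *In Theorem 1, let $\beta>0$ and let the activation be $C^1$. Suppose that $\|\nabla_\theta f_\theta(z)-\nabla_\theta f_{\theta'}(z')\|\le\omega$ whenever $\theta,\theta'$ lie in the same ball and $z,z'$ lie in the same $S_\varepsilon(x_i)$. Then (5) also holds for*

$$
\eta T\le\min\Big\{\frac R{Gc},\ \frac1{3G^2+c/\gamma+4cG\omega/\beta}\Big\}. \tag{B.1}
$$

*Proof.* As in Appendix A, the first condition keeps both trajectories in their balls. The velocity of $f_t(X)$ is $-\frac\eta N\Theta_t(f_t(\tilde X_t)-Y)$, and similarly for $f_t^s(X)$. In discrete time, this is the exact increment once the first Jacobian factor in the kernel is averaged over the step.

In either case, each Jacobian factor has norm at most $\sqrt NG$ and is within $\sqrt N\omega$ of the corresponding factor in (3). Thus $\|\Theta_t^s\|\le NG^2$ and $\|\Theta_t-\Theta^s_t\|\le N(\alpha/\gamma+4G\omega)$. The difference of the two velocities or increments is $-\eta/N$ times

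$$
\Theta^s_t\big(f_t(\tilde X_t)-f^s_t(\tilde X^s_t)\big)+(\Theta_t-\Theta^s_t)\big(f_t(\tilde X_t)-Y\big).
$$

Put $D=\max_{t\le T}d_t$ and $\kappa=\eta TG^2\le1/3$. The mean value inequality gives $\|f_t(\tilde X_t)-f^s_t(\tilde X^s_t)\|_N\le D+\beta$. Summing or integrating in time, and using (A.1) and (B.1), we obtain

$$
D\le\beta+\kappa(D+\beta)+\eta Tc\Big(\frac\alpha\gamma+4G\omega\Big)\le\beta+\kappa(D+\beta)+(1-3\kappa)\beta.
$$

This rearranges to $D\le2\beta$. $\blacksquare$

For example, suppose that $G$, $c$ and $C_q>0$ are fixed and $\omega=O(\varepsilon+n^{-1/2})$. For large $n$, the right side of (B.1) is then bounded below independently of $\alpha$ and $\varepsilon$.

## C Details of the Toy Example

*Proof of Proposition 1.* The gradient at the training point is $\nabla_\theta f_\theta(x)=\lambda(u+v,\,a,\,a)$. Initially it equals $(e,0,0)$, which the mask leaves unchanged, and both networks vanish identically. Hence $\mathcal L_{awt}=0$, so the mask is optimal and $\alpha=0$.

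The first step sets $a_1=\eta e$ in both networks and changes nothing else. Thus $f_1(z)=f^s_1(z)=\eta z_1$.

At the second step, the residual is $\eta-1$ and the gradient is $(e,\lambda\eta e,\lambda\eta e)$. Both networks reach $a_2=\eta(2-\eta)e$ and add $\lambda\eta^2(1-\eta)e$ to $u$. Only the dense network adds this vector to $v$ as well. Therefore

$$
f^s_2(z)=\big(\eta(2-\eta)+\Delta\big)z_1,\qquad f_2(z)=f^s_2(z)+\Delta z_2,\qquad\Delta=\lambda^2\eta^3(1-\eta)(2-\eta). \tag{C.1}
$$

So $d_2=\Delta>0$ for $0<\eta<1$. The networks are linear in $z$, so the derivative hypotheses hold up to any stop time, with $C_{2,q}=0$. If $\varepsilon=0$, the right side of (5) is zero. This proves the first part.

In the second part, $\Delta=\eta(1-\eta)(2-\eta)$ lies strictly between $\eta$ and $2\eta$. By (C.1), we may take $C_{1,q}=6\eta$. Then $\beta=\eta/2$ and $d_2>2\beta$, so (5) fails.

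It remains to compute $\tau$. Take $R=\eta$. The two balls coincide, and on them $\|\lambda a\|\le1$, $\|\lambda v\|\le1$ and $\|\lambda u\|\le2$. On $S_\varepsilon(x)$ we have $|z_1|,|z_2|\le2$. The three blocks of $\nabla_\theta f_\theta(z)$ therefore have norms at most $6$, $2$ and $2$, and $|f_\theta(z)|\le6\eta\le3/2$. Hence (4) holds with $G=7$ and $c=3$. This gives $\tau=\eta/588$, and so $\eta T=2\eta=1176\,\tau$. $\blacksquare$
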